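\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{\LARGE \bf Pairs of Models Determine the Worst-Case Safety Cost of Linear Parametric Uncertainty up to a Sharp Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much clearance from the unsafe set a controller must give up because it does not know the parameters of its plant. The plant is control-affine, with bounded Lipschitz dynamics and bounded inputs. A constant parameter from a known compact convex set enters linearly, and the state is measured with error at most $\delta$. We take the worst case over finite-horizon reach-avoid tasks and over an invariant set of initial states on which the input has a uniformly nonzero effect. Let $r(\delta)$ be the largest $r$ such that, from one of these states, two models cannot be told apart within time $r$ although their sets of trajectories are $r$ apart. If the parameter affects these sets at all, then for small $\delta$ the optimal loss lies between constant multiples of $r(\delta)$ and $r(\delta)\log(1/\delta)/\log\log(1/\delta)$. A plant with two parameters attains the upper bound along a sequence $\delta\to0$. No excitation, rank, matching or analyticity condition is used. For a single initial state at which the input has an effect, we give a necessary and sufficient condition for the loss to vanish with $\delta$. Persistent excitation is neither necessary nor sufficient.
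\end{abstract}

\section{Introduction}

A controller that is unsure of its model has to keep a larger distance from obstacles, and it may have to decline a maneuver that the plant could in fact perform. Control barrier functions (CBFs) \cite{ames} provide a standard way to enforce safety, and adaptive CBFs \cite{taylor,lopez,unmatched} account for unknown parameters by tightening the safe set. Much of this literature aims to remove the tightening by learning.

Black, Arabi and Panagou \cite{black} do so with an estimator that converges in fixed time. In their simulations the controller passes through a narrow gap, and it overtakes a vehicle within a time that does not grow with the parameter set. Their theory assumes persistent excitation (PE) and exact measurements, and safety is conditional on the existence of an admissible input that satisfies a tightened inequality. A sequel \cite{black2} allows noise and replaces PE by constancy of the regressor's null space along the trajectory. The design in \cite{dorsey} also avoids PE, with feasibility again a hypothesis, and \cite{gate} adds active exploration to a safe planner. These are sufficient conditions for particular designs. They leave open which plants allow learning to recover what an informed controller can do, and how much is unavoidably lost.

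The closest converse that we know is due to Saligrama \cite{saligrama}. For stochastic discrete-time problems, he bounds regret from below in terms of the information available before a controller commits to one of two models. His positive result requires an experiment that can be repeated and that returns to a common state. For analytic systems, one universal input separates all models that can be separated \cite{sussmann}. Neither resource is available for a general Lipschitz plant, where the informative input depends on the unknown parameter and each experiment changes which experiments remain possible.

We show that pairs of models nevertheless govern the problem. We work with the system class of \cite{black}, with bounded Lipschitz dynamics, input constraints and bounded sensor error. The \emph{price of uncertainty} is the clearance lost relative to an informed controller on the worst finite-horizon task. Theorem~\ref{thm:main} concerns the worst case over an invariant set of initial states on which the input has a uniformly nonzero effect. It determines the price, up to a factor $\log(1/\delta)/\log\log(1/\delta)$, from a quantity that involves only two known models under open-loop inputs. Theorem~\ref{thm:iff} characterizes, at one initial state where the input has an effect, when the price tends to zero. If its condition fails, there is a task that is feasible for two parameter values but on which every controller collides for one of them, even with perfect sensors. Theorem~\ref{thm:sharp} shows that the logarithmic factor cannot be improved.

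Several ingredients have a history. Two-point lower bounds go back to Le Cam \cite{lecam}, and Donoho and Liu \cite{donoho} showed that a two-point modulus can govern minimax estimation. Regret against an informed controller in a single run is studied in \cite{fefferman}. Our controller combines set-membership estimation \cite{milanese}, inputs that separate two models \cite{campbell}, and updates triggered when a model is contradicted, in the spirit of \cite{karafyllis,ho}. We count these updates by a volume argument similar to bounds on the eluder dimension \cite{russo}.

Section II introduces the system and two distances between models, and Section III defines the price. Section IV proves the three theorems. Section V evaluates them on examples, and Section VI discusses what remains open.

\section{Mathematical Preliminaries}

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. For a curve $\gamma$ we put $\|\gamma\|_{[a,b]}=\sup_{a\le t\le b}\|\gamma(t)\|$. We write $A\asymp B$ if $A/B$ stays between two positive constants for all small values of the argument.

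\subsection{Systems and Controllers}

The plant and its measurement are
\begin{equation}\label{sys}
\begin{aligned}
\dot x&=F(x,u,\theta):=f(x)+g(x)u+\Delta(x)\theta,\\
y&=x+\nu,\qquad \|\nu(t)\|\le\delta .
\end{aligned}
\end{equation}
Here $x\in\R^n$, the input $u(t)\in U$ and the noise $\nu$ are measurable, and $\theta\in\Theta\subset\R^p$ is constant and unknown.

\begin{Assumption}\label{as:lip}
The set $U$ is compact, $\Theta$ is compact and convex, and $f,g,\Delta$ are bounded and globally Lipschitz.
\end{Assumption}

This assumption is in force throughout. We fix a horizon $T>0$ and positive numbers $M,L,R$ such that $\|F\|\le M$, $\|\Delta\|\le M$, the maps $F(\cdot,u,\theta)$ and $\Delta$ are $L$-Lipschitz, and $\operatorname{diam}\Theta\le R$. We set $E=e^{LT}$.

A \emph{controller} makes finitely many decisions on each bounded time interval, the first at time $0$. At each decision it uses the measurements up to that time to choose the next decision time and the input until then. No regularity is required of this rule. A \emph{run} is the resulting state trajectory for one parameter and one admissible noise signal.

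\subsection{Two Distances Between Models}

Let $\xi(t;x,u,\theta)$ be the solution of \eqref{sys} starting at $x$. Let $\cT_x(\theta)$ be the set of these solutions on $[0,T]$ as $u$ varies. For $0\le\tau\le T$, define
\begin{align*}
D_x(\theta,\theta';\tau)&=\sup_u\|\xi(\cdot;x,u,\theta)-\xi(\cdot;x,u,\theta')\|_{[0,\tau]},\\
H_x(\theta,\theta')&=d_H\big(\cT_x(\theta),\cT_x(\theta')\big),
\end{align*}
where $d_H$ is the Hausdorff distance for $\|\cdot\|_{[0,T]}$. Thus $D$ measures how well the best experiment of length $\tau$ separates two models, and $H$ measures how much their capabilities differ. Both are pseudometrics on $\Theta$. By Gr\"onwall's inequality, both are $2E$-Lipschitz in $x$.

\begin{Lemma}\label{lem:comp}
Let $x_i=\xi(\cdot;x,u,\theta_i)$ for $i=1,2$, let $\tau\le T$, and put
\[
I=\max_{t\le\tau}\Big\|\int_0^t\Delta(x_1(s))(\theta_2-\theta_1)\,ds\Big\|.
\]
Then $I/E\le\|x_2-x_1\|_{[0,\tau]}\le EI$.
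\end{Lemma}

\begin{proof}
We have
\begin{align*}
x_2(t)-x_1(t)={}&\int_0^t\big[F(x_2,u,\theta_2)-F(x_1,u,\theta_2)\big]ds\\
&+\int_0^t\Delta(x_1)(\theta_2-\theta_1)\,ds .
\end{align*}
Gr\"onwall's inequality gives the upper bound, and $1+LT\le E$ gives the lower bound.
\end{proof}

In particular,
\begin{equation}\label{easy}
\begin{aligned}
D_x(\theta,\theta';\tau)&\le EM\tau\|\theta-\theta'\|,\\
H_x(\theta,\theta')&\le D_x(\theta,\theta';T).
\end{aligned}
\end{equation}
Our lower bounds use two further facts.

\begin{Lemma}\label{lem:fork}
(i) Suppose $D_x(\theta,\theta';\sigma)\le\delta$. Then every controller has a run from $x$ under $\theta$ and a run from $x$ under $\theta'$ whose states at time $\sigma$ are within $\delta$.

(ii) Suppose $\|g(x)(a-a')\|\ge b>0$ for some $a,a'\in U$, and $0<\sigma\le\min\{T,b/(2LM)\}$. Then for each $\bar\gamma\in\cT_x(\theta)$ there is $\gamma\in\cT_x(\theta)$ with
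\[
\frac{b\sigma}{4E}\le\|\gamma(t)-\bar\gamma(t)\|\le2EM\sigma,\qquad t\in[\sigma,T].
\]
\end{Lemma}

\begin{proof}
(i) Take the noiseless run under $\theta$ and let $u$ be its input. Under $\theta'$, use the noise $\xi(t;x,u,\theta)-\xi(t;x,u,\theta')$ on $[0,\sigma]$ and zero afterwards. By induction over the decision times, the two runs have the same measurements and inputs on $[0,\sigma]$.

(ii) The constant inputs $a$ and $a'$ lead at time $\sigma$ to states at least $b\sigma-LM\sigma^2\ge b\sigma/2$ apart. One of these states is at distance between $b\sigma/4$ and $2M\sigma$ from $\bar\gamma(\sigma)$. Continue from it with the input of $\bar\gamma$, and apply Gr\"onwall's inequality in both directions of time.
\end{proof}

\section{Problem Formulation}

\begin{Definition}
A \emph{task} is a family of $1$-Lipschitz functions $h_t:\R^n\to\R$, indexed by a nonempty set of times in $[0,T]$, with $h_t(0)$ bounded in $t$. The \emph{clearance} of a trajectory is $J(\gamma)=\inf_t h_t(\gamma(t))$. The trajectory is \emph{safe} if $J(\gamma)\ge0$.
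\end{Definition}

For example, $h_t$ may be the signed distance to the obstacles at time $t$, with the complement of a goal set added to the obstacles at the deadline. Tasks therefore include the reach-avoid specifications of \cite{black} over a finite horizon, and obstacles may move.

A controller that knows $\theta$ and starts at $x$ can approach the clearance
\[
V_x(\theta)=\sup\{J(\gamma):\gamma\in\cT_x(\theta)\}.
\]
Since $J$ is $1$-Lipschitz, $|V_x(\theta)-V_x(\theta')|\le H_x(\theta,\theta')$.

\begin{Definition}
The \emph{price of uncertainty} at $x$ is
\[
\Pi_x(\delta)=\sup_{\rm tasks}\ \inf_{\rm controllers}\ \sup_{\theta,\,\nu}\ \big[V_x(\theta)-J({\rm run})\big].
\]
The controller may depend on $f,g,\Delta,U,\Theta$, on $x$ and $\delta$, and on the task.
\end{Definition}

The price is nondecreasing in $\delta$, and $0\le\Pi_x(\delta)\le2MT$. If $w>\Pi_x(\delta)$, then for each task a single controller is safe for every $\theta$ with $V_x(\theta)\ge w$. The task need not be feasible for the other members of $\Theta$.

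\begin{Problem}
For a system \eqref{sys}, determine the size of the price as $\delta\to0$, find a controller that attains it, and decide when it tends to zero.
\end{Problem}

\section{Main Results}

For the quantitative results we take the worst case over a nonempty set $X$ of initial states, and write $\Pi(\delta)=\sup_{x\in X}\Pi_x(\delta)$.

\begin{Assumption}\label{as:X}
The set $X$ is forward invariant under all inputs and parameters. There is $b>0$ such that each $x\in X$ admits $a,a'\in U$ with $\|g(x)(a-a')\|\ge b$.
\end{Assumption}

Natural choices of $X$ are $\R^n$ and the set reachable from a given state. The second requirement asks for just one effective input direction. It implies no controllability.

\begin{Definition}
The \emph{two-model modulus} $r(\delta)$ is the supremum of
\[
\min\{\tau,\ H_x(\theta,\theta')\}
\]
over all $x\in X$, $\theta,\theta'\in\Theta$ and $\tau\in[0,T]$ with $D_x(\theta,\theta';\tau)\le\delta$.
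\end{Definition}

This definition involves no task, estimator or feedback law. We also put
\[
\Lambda(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)}.
\]
Up to the end of the proof of Theorem~\ref{thm:main}, the letters $c,C,\delta_0$ denote positive constants that depend only on $L,M,R,T,p,b$. Their values may change from line to line.

\subsection{A Lower Bound for All Controllers}

We build a task with two corridors, one of which must be chosen before the two models can be told apart.

\begin{Lemma}\label{lem:lower}
Under Assumption~\ref{as:X}, $\Pi(\delta)\ge c\,r(\delta)-\delta$.
\end{Lemma}

\begin{proof}
Let $x\in X$, $D_x(\theta,\theta';\tau)\le\delta$ and $\rho=\min\{\tau,H_x(\theta,\theta')\}>0$. Set
\[
\sigma=\rho\min\Big\{1,\frac1{4M},\frac b{2LMT}\Big\},\qquad \varepsilon=\frac{b\sigma}{24E}.
\]
It suffices to prove $\Pi_x(\delta)\ge\varepsilon/2-\delta$, so we may assume $\delta<\varepsilon$. Since $b\le2M$, we have $\varepsilon<2M\sigma<H_x(\theta,\theta')$. After exchanging $\theta$ and $\theta'$ if needed, some $\gamma'\in\cT_x(\theta')$ is at distance greater than $2M\sigma$ from $\cT_x(\theta)$.

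Consider the continuous function
\[
d(t)=\inf_{\gamma\in\cT_x(\theta)}\|\gamma-\gamma'\|_{[\sigma,t]},\qquad t\in[\sigma,T].
\]
Applying the input of $\gamma'$ under $\theta$ shows that $d(\sigma)\le\delta<\varepsilon$. Any two trajectories from $x$ differ by at most $2M\sigma$ on $[0,\sigma]$, so $d(T)\ge2M\sigma>\varepsilon$. Hence $d(t_*)=\varepsilon$ for some $t_*\in(\sigma,T)$.

Choose $\bar\gamma\in\cT_x(\theta)$ within $2\varepsilon$ of $\gamma'$ on $[\sigma,t_*]$. Lemma~\ref{lem:fork}(ii) gives $\gamma\in\cT_x(\theta)$ that stays at least $6\varepsilon$ from $\bar\gamma$, and so at least $4\varepsilon$ from $\gamma'$, on this interval. For $t\in[\sigma,t_*]$ define
\[
h_t(z)=\max\big\{\varepsilon-\|z-\gamma'(t)\|,\ \tfrac\varepsilon2-\|z-\gamma(t)\|\big\}.
\]
The safe region consists of two disjoint corridors. We have $V_x(\theta')=\varepsilon$ and $V_x(\theta)\ge\varepsilon/2$.

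Suppose a controller loses less than $\varepsilon/2$ in both runs of Lemma~\ref{lem:fork}(i). The run under $\theta'$ has clearance above $\varepsilon/2$, so at time $\sigma$ it is within $\varepsilon/2$ of $\gamma'(\sigma)$. The run under $\theta$ is then within $3\varepsilon/2$ of $\gamma'(\sigma)$, which puts it outside the corridor around $\gamma$. Its clearance is positive, so by continuity it stays at distance less than $\varepsilon$ from $\gamma'$ on $[\sigma,t_*]$. This contradicts $d(t_*)=\varepsilon$.
\end{proof}

\subsection{A Two-Phase Adaptive Controller}

The controller divides time into \emph{episodes} $[t_j,t_{j+1}]\subset[0,T]$, with $t_0=0$. For $t$ in episode $j$, it forms the residual
\[
e_j(t,\theta')=y(t)-y(t_j)-\int_{t_j}^tF(y,u,\theta')\,ds .
\]
At the true parameter, $\|e_j\|\le\bar\delta:=(2+LT)\delta$. The true parameter therefore lies in each of the sets $\Theta_0=\Theta$ and
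\[
\Theta_{j+1}=\{\theta'\in\Theta_j:\ \|e_j(\cdot,\theta')\|_{[t_j,t_{j+1}]}\le\bar\delta\}.
\]

The \emph{prediction} of $\theta'$ in episode $j$ is the solution $\hat x$ of $\dot{\hat x}=F(\hat x,u,\theta')$ with $\hat x(t_j)=y(t_j)$. For $K>p$, put $s_K=3EK\bar\delta$. We call episode $j$ \emph{$K$-surprising} if the prediction of some $\theta'\in\Theta_j$ differs from $y$ by more than $s_K$ at some time in the episode.

\begin{Lemma}\label{lem:count}
Let $0<\delta\le1$, $K>p$ and $A=\max\{1,RMT\}$. For any inputs and any episode lengths, the number of $K$-surprising episodes is at most
\[
N(K)=\Big\lfloor\frac{p\log(A/\delta)}{\log(K/p)}\Big\rfloor .
\]
\end{Lemma}

\begin{proof}
Put $\Phi_i(t)=\int_{t_i}^t\Delta(y)\,ds$. Let $W_j$ be the set of $v\in\R^p$ such that $\|v\|\le R$ and $\|\Phi_i(t)v\|\le2\bar\delta$ throughout every episode $i<j$. These sets are nested symmetric convex bodies. Each contains the ball of radius $\min\{R,2\bar\delta/(MT)\}$, so
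\begin{equation}\label{vol}
\operatorname{vol}W_0/\operatorname{vol}W_j\le(A/\delta)^p.
\end{equation}

Suppose $\theta'\in\Theta_j$ makes episode $j$ surprising. Let $v=\theta'-\theta$, where $\theta$ is the true parameter. Since $\Phi_i(t)v=e_i(t,\theta)-e_i(t,\theta')$, we have $v\in W_j$. Moreover,
\[
y(t)-\hat x(t)=e_j(t,\theta')+\int_{t_j}^t[F(y,u,\theta')-F(\hat x,u,\theta')]\,ds.
\]
By Gr\"onwall's inequality, $\|e_j(t,\theta')\|>3K\bar\delta$ at some time $t$, and then $\|\Phi_j(t)v\|>2K\bar\delta$. Consider the linear functional that takes $v'$ to the component of $\Phi_j(t)v'$ along $\Phi_j(t)v$. After normalizing it, we obtain a unit vector $w\in\R^p$ and a number $\omega>0$ such that
\[
w^Tv\ge K\omega,\qquad |w^Tv'|\le\omega\ \text{ for all } v'\in W_{j+1}.
\]

Let $a$ be the $(p-1)$-dimensional volume of $W_{j+1}\cap w^\perp$. By Brunn's theorem \cite{ball}, the central section of a symmetric convex body is the largest of the sections parallel to it. Hence $\operatorname{vol}W_{j+1}\le2\omega a$. The body $W_j$ contains the double cone over this section with apexes $\pm v$, whose volume is at least $2K\omega a/p$. Each surprising episode thus divides the volume by at least $K/p$, and \eqref{vol} gives the bound.
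\end{proof}

We choose $\delta_0$ so that, for $0<\delta\le\delta_0$,
\begin{equation}\label{counts}
\begin{gathered}
2p\le\Lambda(\delta)\le\delta^{-1/2},\\
N(\Lambda(\delta))\le2p\Lambda(\delta),\qquad N(\delta^{-1/2})\le2p.
\end{gathered}
\end{equation}

The controller first probes until no two remaining models can be separated well. It then follows a reference that all remaining models can track. Different models may need very different inputs to track it, so the second phase must also adapt.

\begin{Lemma}\label{lem:ctrl}
Let $x_0\in\R^n$, $0<\delta\le\delta_0$, $K>p$ and $\eta\ge0$, and let $N\ge N(K)$ be an integer. Choose $\tau_0,\dots,\tau_N\in(0,T]$, with sum $\bar\tau$. Suppose that for each $j\le N$, each state $x$ reachable from $x_0$ at time $\tau_0+\dots+\tau_{j-1}$, and all $\theta',\theta''\in\Theta$,
\begin{equation}\label{hyp}
D_x(\theta',\theta'';\tau_j)\le3s_K\ \Longrightarrow\ H_x(\theta',\theta'')\le\eta .
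\end{equation}
Then $\Pi_{x_0}(\delta)\le C(\bar\tau+\eta+\sqrt\delta)$. Assumption~\ref{as:X} is not needed, and $C,\delta_0$ do not depend on $b$.
\end{Lemma}

\begin{proof}
Since $\Pi_{x_0}\le2MT$, we may assume $\bar\tau<T$.

\emph{Probing phase.} At time $t_j$, check whether some $\theta',\theta''\in\Theta_j$ satisfy $D_{y(t_j)}(\theta',\theta'';\tau_j)>2s_K$. If so, run an episode of length $\tau_j$ with an input that separates their predictions by more than $2s_K$. One of the two predictions then misses $y$ by more than $s_K$, whatever the true parameter is. The episode is therefore $K$-surprising.

By Lemma~\ref{lem:count}, the check fails for the first time at some index $j_*\le N$, and probing stops there. All pairs in $\Theta_{j_*}$ then satisfy
\[
D_{x(t_{j_*})}(\theta',\theta'';\tau_{j_*})\le2s_K+2E\delta\le3s_K.
\]
By \eqref{hyp} they have $H_{x(t_{j_*})}\le\eta$, and hence $H_{x_0}\le\eta+2EM\bar\tau$. Put $\eta'=\eta+2EM\bar\tau+\sqrt\delta$.

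\emph{Tracking phase.} Pick $\hat\theta\in\Theta_{j_*}$ and $\gamma\in\cT_{x_0}(\hat\theta)$ with $J(\gamma)\ge V_{x_0}(\hat\theta)-\sqrt\delta$. The true parameter $\theta$ lies in $\Theta_{j_*}$, so
\begin{equation}\label{ref}
J(\gamma)\ge V_{x_0}(\theta)-\eta'.
\end{equation}
For each $\theta'\in\Theta_{j_*}$, fix an input $u_{\theta'}$ on $[0,T]$ whose trajectory $\gamma_{\theta'}\in\cT_{x_0}(\theta')$ is within $\eta'$ of $\gamma$.

In episode $j\ge j_*$, choose any $\theta'\in\Theta_j$ and apply $u(t)=u_{\theta'}(t)$. Every $\delta$ time units, compare $y$ with the prediction $\hat x$ of $\theta'$. End the episode when they differ by more than $s_*:=3E\delta^{-1/2}\bar\delta\le C\sqrt\delta$, or at time $T$. Every tracking episode except possibly the last is $\delta^{-1/2}$-surprising. By \eqref{counts}, there are at most $2p+1$ tracking episodes.

Within such an episode,
\begin{align*}
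\|x(t)-\hat x(t)\|&\le s_*+\delta+2M\delta,\\
\|\hat x(t)-\gamma_{\theta'}(t)\|&\le e^{L(t-t_j)}\big(\delta+\|x(t_j)-\gamma(t_j)\|+\eta'\big).
\end{align*}
It follows that
\[
\|x(t)-\gamma(t)\|\le e^{L(t-t_j)}\big(\|x(t_j)-\gamma(t_j)\|+C\eta'\big).
\]
During probing, $\|x-\gamma\|\le2M\bar\tau$. Chaining these estimates gives
\[
\|x-\gamma\|_{[0,T]}\le E\big(2M\bar\tau+(2p+1)C\eta'\big).
\]
Together with \eqref{ref}, this proves the lemma.
\end{proof}

\subsection{The Price of Uncertainty}

Because the parameter enters linearly, the modulus at one noise level controls pairs of models at every separation.

\begin{Lemma}\label{lem:sub}
Let $x\in X$, $\delta'>0$ and $r(\delta')<\tau\le T$. Then $D_x(\theta,\theta';\tau)\le s$ implies
\[
H_x(\theta,\theta')\le(1+Cs/\delta')\,r(\delta').
\]
\end{Lemma}

\begin{proof}
Let $v=\theta'-\theta$ and fix an input $u$. For $a\in[0,1]$, put $x_a=\xi(\cdot;x,u,\theta+av)$ and
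\[
I_a=\max_{t\le\tau}\Big\|\int_0^t\Delta(x_a)v\Big\|.
\]
Lemma~\ref{lem:comp} gives $I_0\le Es$, and then $\|x_a-x_0\|_{[0,\tau]}\le E^2s$. Hence $I_a\le Es+LRTE^2s$. A third application gives $\|x_{a'}-x_a\|_{[0,\tau]}\le Cs|a'-a|$, with $C$ independent of $u$.

Divide the segment from $\theta$ to $\theta'$ into $1+\lfloor Cs/\delta'\rfloor$ equal parts. The endpoints of each part have $D_x\le\delta'$ over time $\tau$. Since $\tau>r(\delta')$, they have $H_x\le r(\delta')$. Now apply the triangle inequality.
\end{proof}

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:lip} and~\ref{as:X}, for $0<\delta\le\delta_0$,
\begin{align}
\Pi(\delta)&\ge c\,r(\delta)-\delta,\label{low}\\
\Pi(\delta)&\le C\min\big\{\Lambda(\delta)\,r(\delta),\ r(\sqrt\delta)\big\}+C\sqrt\delta .\label{up}
\end{align}
Suppose in addition that $H_x(\theta,\theta')>0$ for some $x\in X$ and $\theta,\theta'\in\Theta$. Then there are constants $c_*,C_*>0$, depending on the plant, such that for all small $\delta$ we have $r(\delta)\ge c_*\sqrt\delta$ and
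\begin{equation}\label{both}
c_*\,r(\delta)\le\Pi(\delta)\le C_*\,\Lambda(\delta)\,r(\delta).
\end{equation}
\end{Theorem}

\begin{proof}
Inequality \eqref{low} is Lemma~\ref{lem:lower}. For \eqref{up}, let $(\delta',K)$ be either $(\delta,\Lambda(\delta))$ or $(\sqrt\delta,\delta^{-1/2})$, and put $\tau=r(\delta')+\delta$. If $\tau>T$, the corresponding bound follows from $\Pi\le2MT$.

Otherwise, take $N=N(K)$ and $\tau_j=\tau$ for all $j$. Since $X$ is invariant, Lemma~\ref{lem:sub} gives \eqref{hyp} for every $x_0\in X$, with $\eta=(1+CK\delta/\delta')\,r(\delta')$. By \eqref{counts}, the first choice gives
\[
\bar\tau+\eta\le C\big(\Lambda(\delta)r(\delta)+\sqrt\delta\big),
\]
and the second gives $\bar\tau+\eta\le C(r(\sqrt\delta)+\delta)$. Lemma~\ref{lem:ctrl} now yields \eqref{up}.

Finally, let $H_x(\theta,\theta')=H_0>0$. Divide the segment from $\theta$ to $\theta'$ into $k=\lceil\delta^{-1/2}\rceil$ equal parts. The endpoints of some part have $H_x\ge H_0/k$. By \eqref{easy}, they have $D_x\le\delta$ over time $\sqrt\delta/(EMR)$, which is at most $T$ for small $\delta$. Thus $r(\delta)\ge c_*\sqrt\delta$, and the additive terms in \eqref{low} and \eqref{up} can be absorbed.
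\end{proof}

\begin{Remark}
The probing phase does not depend on the task, and its duration has a bound that does not depend on the true parameter. It plays the role of the fixed-time estimator in \cite{black}. It need not identify $\theta$, however. It only resolves differences that change what the plant can do.
\end{Remark}

When $H$ does control the parameter error, probing can be followed by an ordinary CBF filter to obtain a guarantee for all time. Let $\epsilon(\delta)$ denote the right-hand side of \eqref{up}.

\begin{Corollary}\label{cor:cbf}
Let Assumptions~\ref{as:lip} and~\ref{as:X} hold, and suppose $H_x(\theta,\theta')\ge c_0\|\theta-\theta'\|$ on $X$ for some $c_0>0$. Let $B(x,\theta)$ be $C^2$ with bounded first and second derivatives. Suppose that, for some $\lambda>0$, whenever $B(x,\theta)\ge-1$ there is $u\in U$ with
\begin{equation}\label{cbf}
\partial_xB(x,\theta)\,F(x,u,\theta)+\lambda B(x,\theta)\ge0 .
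\end{equation}
If $\epsilon(\delta)$ is small enough, then for each $x_0\in X$ one controller ensures
\[
B(x(t),\theta)\ge-C'\epsilon(\delta)\quad\text{for all }t\ge0
\]
whenever $B(x_0,\theta)\ge0$. The constant $C'$ does not depend on $\delta$, $x_0$ or $\theta$.
\end{Corollary}

\begin{proof}
Probe with the better of the two choices in the proof of Theorem~\ref{thm:main}. This takes time $O(\epsilon)$, during which $B\ge-O(\epsilon)$. Any remaining $\hat\theta$ satisfies $\|\hat\theta-\theta\|=O(\epsilon)$.

From then on, every $\delta$ time units, choose and hold an input that satisfies \eqref{cbf} at $(y,\hat\theta)$. For small $\epsilon$, such an input exists as long as $B(x,\theta)\ge-1/2$. The left-hand side of \eqref{cbf} is Lipschitz in $(x,\theta)$, uniformly in $u$. Hence $\dot B+\lambda B\ge-O(\epsilon)$ along the run. It follows that $B\ge-O(\epsilon)$, so the level $-1/2$ is never reached.
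\end{proof}

\subsection{When the Price Vanishes}

By \eqref{low} and \eqref{up}, $\Pi(\delta)\to0$ if and only if $r(\delta)\to0$. We now prove a finer criterion, which concerns a single initial state.

\begin{Definition}
The plant is \emph{promptly revealing at $x_0$} if, for all $\theta,\theta'\in\Theta$ and $\tau\in(0,T]$,
\[
D_{x_0}(\theta,\theta';\tau)=0\ \Longrightarrow\ D_{x_0}(\theta,\theta';T)=0 .
\]
\end{Definition}

By Lemma~\ref{lem:comp}, this is a continuation property of the regressor. If $\Delta(\cdot)(\theta'-\theta)$ vanishes on all states that model $\theta$ can reach within some short time, then it must vanish on all states that this model can reach by time $T$.

\begin{Theorem}\label{thm:iff}
Let Assumption~\ref{as:lip} hold, and suppose $g(x_0)U$ contains more than one point. Then $\Pi_{x_0}(\delta)\to0$ as $\delta\to0$ if and only if the plant is promptly revealing at $x_0$.

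If it is not, there are a task and two parameters, both with $V_{x_0}>0$, such that every controller is unsafe for one of them even when $\delta=0$.
\end{Theorem}

\begin{proof}
\emph{Sufficiency.} Fix $\eta\in(0,T]$. For every $\tau\in(0,T]$ there is $\rho(\tau)>0$ such that the two conditions
\[
\|x-x_0\|\le\rho(\tau),\qquad D_x(\theta,\theta';\tau)\le\rho(\tau)
\]
imply $H_x(\theta,\theta')\le\eta$. If not, continuity and compactness of $\Theta$ would give a pair with $D_{x_0}(\theta,\theta';\tau)=0$ and $H_{x_0}(\theta,\theta')\ge\eta$. By \eqref{easy}, this contradicts the hypothesis.

We choose the probing times backwards, so that early experiments cannot move the state far enough to spoil later ones. Let $N=2p$, $\tau_N=\eta$, and
\[
\tau_{j-1}=\min\{\tau_j,\ \rho(\tau_j)/(2pM)\},\qquad j=N,\dots,1.
\]
Every state reachable at time $\tau_0+\dots+\tau_{j-1}$ is then within $\rho(\tau_j)$ of $x_0$. Take $K=\delta^{-1/2}$. For small $\delta$ we have $3s_K\le\min_j\rho(\tau_j)$, so \eqref{hyp} holds. Lemma~\ref{lem:ctrl} gives $\limsup_{\delta\to0}\Pi_{x_0}(\delta)\le C\eta$, and $\eta$ was arbitrary.

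\emph{Necessity.} Suppose $D_{x_0}(\theta,\theta+v;\tau)=0<D_{x_0}(\theta,\theta+v;T)$, and write $\varphi(x)=\Delta(x)v$. By Lemma~\ref{lem:comp}, $D_{x_0}(\theta,\theta+sv;\tau)=0$ for all $s\in[0,1]$. The same lemma gives $\bar\gamma\in\cT_{x_0}(\theta)$, a time $t_1\in(\tau,T)$ and a unit vector $w$ with $w^T\varphi(\bar\gamma(t_1))>0$.

Apply Lemma~\ref{lem:fork}(ii) with a small $\sigma\le\tau$. This gives $\gamma\in\cT_{x_0}(\theta)$ with $\gamma(t)\ne\bar\gamma(t)$ on $[\sigma,t_1]$ and $w^T\varphi(\gamma(t_1))>0$. Let $\theta'=\theta+sv$, and let $\gamma'$ be the trajectory of $\theta'$ under the input of $\bar\gamma$. For small $s>0$, we have $\gamma'(t)\ne\gamma(t)$ on $[\sigma,t_1]$ and $w^T\varphi(\gamma'(t_1))>0$. Put
\[
a=s\min\{w^T\varphi(\gamma(t_1)),\ w^T\varphi(\gamma'(t_1))\}>0 .
\]

Redefine both curves after $t_1$. Drive $\gamma$ with a constant input that minimizes $w^Tg(\gamma(t_1))u$, and drive $\gamma'$ with one that maximizes $w^Tg(\gamma'(t_1))u$. Choose $\ell\in(0,T-t_1)$ and then $\varepsilon>0$ so small that the two curves are more than $2\varepsilon$ apart on $[\sigma,t_1+\ell]$, and
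\[
L(2M\ell+\varepsilon)\le a/2,\qquad 4\varepsilon<a\ell .
\]
Suppose a trajectory $x$ of $\theta'$ stays within $\varepsilon$ of $\gamma$ on $[t_1,t_1+\ell]$. Then, almost everywhere on this interval,
\[
w^T(\dot x-\dot\gamma)\ge a-L(2M\ell+\varepsilon)\ge a/2.
\]
So $w^T(x-\gamma)$ increases by more than $2\varepsilon$, which is impossible. In the same way, no trajectory of $\theta$ stays within $\varepsilon$ of $\gamma'$ on this interval.

For $t\in[\sigma,t_1+\ell]$, define
\[
h_t(z)=\varepsilon-\min\{\|z-\gamma(t)\|,\ \|z-\gamma'(t)\|\}.
\]
Then $V_{x_0}(\theta)=V_{x_0}(\theta')=\varepsilon$. For any controller, the noiseless runs under $\theta$ and $\theta'$ coincide at time $\sigma$. If both were safe, they would stay in the same corridor, which we have just excluded. Hence one run is unsafe, and $\Pi_{x_0}(\delta)\ge\varepsilon$ for all $\delta\ge0$.
\end{proof}

\subsection{Sharpness of the Logarithmic Factor}

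The modulus lets each pair of models have its own experiment, while a controller has only one run. The next result shows that this difference can cost the full factor $\Lambda$.

\begin{Theorem}\label{thm:sharp}
There is a plant with six states, one input and two parameters that satisfies Assumptions~\ref{as:lip} and~\ref{as:X} with $X=\R^6$ and $T=1$, and for which
\[
\limsup_{\delta\to0}\frac{\Pi(\delta)}{\Lambda(\delta)\,r(\delta)}>0 .
\]
\end{Theorem}

\begin{proof}
Let $U=[-1,1]$ and let $\Theta$ be the closed unit disc. The state is $(s,w,q,\zeta,z)$ with $z\in\R^2$, and the dynamics are
\begin{gather*}
\dot s=1,\qquad \dot w=u,\qquad \dot q=\beta(s)u,\\
\dot\zeta=\alpha(s)(\theta_2\cos q-\theta_1\sin q),\qquad \dot z=\chi(s)\theta .
\end{gather*}
For $k\in\{4,8,16,\dots\}$, put $\rho_k=k^{-2k}$ and $G_k=[k,k+2k\rho_k]$. Split $G_k$ into $k$ consecutive \emph{rounds}, each consisting of two intervals of length $\rho_k$. On each of these intervals, let $\psi$ be the distance to the nearer endpoint.

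In round $i=1,\dots,k$, set $\beta=k^{-2i}\psi$ on the first interval and $\alpha=\rho_kk^{2i}\psi$ on the second. Let $\alpha$ and $\beta$ vanish elsewhere, and put
\[
\chi(s)=\min\Big\{1,\ \inf_k\big(\rho_k^6+\operatorname{dist}(s,G_k)\big)\Big\}.
\]
The three functions are bounded and $1$-Lipschitz, so both assumptions hold, with $b=2$. Since $\chi>0$, distinct parameters have $H_x>0$, and so $r(\delta)>0$ for $\delta>0$.

Fix $k$, and write $\rho=\rho_k$ and $\delta=\rho^6$. The integrals of $\beta$ and $\alpha$ over round $i$ of $G_k$ are
\[
b_i=k^{-2i}\rho^2/4,\qquad a_i=k^{2i}\rho^3/4,
\]
so $a_ib_i=\rho^5/16$.

\emph{Step 1: pairs can be separated quickly.} We claim that $D_x(\theta,\theta+v;5\rho)\le\delta$ implies $\|v\|\le64\rho$ for every $x$. Let $I$ be the interval of length $5\rho$ traversed by the clock $s$. At most one $G_m$ is within distance $1$ of $I$. There are three cases.

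First, suppose there is no such $m$, or $m<k$. Then $\chi\ge\rho^3$ on $I$, because $\rho_m\ge\sqrt\rho$ for $m\le k/2$. The coordinate $z$ gives $5\rho^4\|v\|\le\delta$.

Second, suppose $m>k$, or $m=k$ and $I\cap G_k$ is shorter than $4\rho$. Note that $G_m$ has length at most $\rho$ for $m>k$, and $G_k$ is longer than $I$. Hence $I\setminus G_m$ contains an interval of length $\rho$. The coordinate $z$ gives $\rho^2\|v\|/2\le\delta$.

In the remaining case, $I$ contains a whole round $i$ of $G_k$. Apply $u=0$ before this round and $u=\pm1$ during it. Over the round, the difference between the two $\zeta$ coordinates changes by $a_i\|v\|\sin(\phi\mp b_i)$, where the angle $\phi$ does not depend on the sign. For one of the two signs,
\[
|\sin(\phi\mp b_i)|=|\sin\phi|\cos b_i+|\cos\phi|\sin b_i\ge b_i/2.
\]
Therefore $\rho^5\|v\|/32\le2\delta$.

This proves the claim. By \eqref{easy}, $r(\delta)\le C\rho$, with $C$ independent of $k$.

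\emph{Step 2: a single run leaves a large ambiguity.} Start at $s=k$ with all other coordinates zero. Use the task with the single constraint $h_1=|w+z_1|/\sqrt2$ at time $1$, and fix any controller.

Let $u$ be the input of its noiseless run under $\theta=0$. Put $t_1=2k\rho$, and let $q_i$ be the value of $q$ during the second interval of round $i$. Then
\[
|q_k-q_i|\le\sum_{l>i}b_l\le2b_i/k^2 .
\]
Consider the parameters $\theta^\pm=\pm k\rho(\cos q_k,\sin q_k)$. Under the input $u$ they produce the same $s,w,q$ as $\theta=0$. On $[0,t_1]$ they satisfy
\[
|\zeta|\le k\rho\sum_{i=1}^ka_i|q_k-q_i|\le\frac\delta8,\qquad \|z\|\le2k^2\rho^8\le\frac\delta8 .
\]
Admissible noise can hide these two coordinates. For both $\theta^+$ and $\theta^-$, the controller then applies $u$ on $[0,t_1]$.

Choose the sign for which $\theta_1w(t_1)\le0$. By symmetry, assume $\theta_1>0$. Since $|q_k|\le1$, we have $\theta_1\ge k\rho/2$. Also $z_1(1)=A_k\theta_1$, where $A_k=\int_k^{k+1}\chi\ge1/4$. The informed clearance is $(1+A_k\theta_1)/\sqrt2$, whereas the run has $-1\le w(1)\le1-t_1$. The loss is therefore at least
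\[
\frac{\min\{t_1,\,2A_k\theta_1\}}{\sqrt2}\ge\frac{k\rho}{4\sqrt2}.
\]
Finally, $\log(1/\delta)=12k\log k$ gives $\Lambda(\delta)\le12k$. Combining this with Step 1 and letting $k\to\infty$ proves the theorem.
\end{proof}

\section{Case Study}

\subsection{Single Integrators}

\subsubsection{Dynamics}
We consider $\dot x=u+\Delta(x)\theta$, the form used in the first study of \cite{black}, and assume that $\Theta$ has interior points. Suppose for now that $\|\Delta(x)\theta\|\le\bar v$ on $\R^n\times\Theta$, and that $U$ contains the ball of radius $2\bar v$ about the origin. Each model can then realize every velocity of norm at most $\bar v$. Define
\[
\mu(\rho)=\inf_{x,\ \|v\|=1}\ \max_{\|x'-x\|\le\rho}\|\Delta(x')v\|,
\]
and assume $\mu_0:=\mu(\bar vT/2)>0$. We take $X=\R^n$. Constants in this section may depend on the plant.

\subsubsection{Computing the Modulus}
We first show that
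\begin{equation}\label{Hlow}
H_x(\theta,\theta+v)\ge c\|v\| .
\end{equation}
Under $\theta$, move by time $T/2$ to a point $x'$ where $w^T\Delta(x')v\ge\mu_0\|v\|$ for some unit vector $w$. Then apply a constant input that minimizes $w^Tu$, for a time $\ell=\min\{T/2,\mu_0/(2LM)\}$. Call this trajectory $\gamma$. On its last piece, $w^T\Delta(\gamma)v\ge\mu_0\|v\|/2$.

A trajectory $x$ of $\theta+v$ that stays within $\varepsilon$ of $\gamma$ satisfies $w^T(\dot x-\dot\gamma)\ge\mu_0\|v\|/2-L\varepsilon$ on that piece. Thus $(2+L\ell)\varepsilon\ge\ell\mu_0\|v\|/2$, which proves \eqref{Hlow}. This also verifies the hypothesis on $H$ in Corollary~\ref{cor:cbf}.

Next, move for time $\rho/2$ to a point that maximizes $\|\Delta(x')v\|$ within distance $\bar v\rho/2$, and hold that position for time $\rho/2$. Lemma~\ref{lem:comp} gives
\[
D_x(\theta,\theta+v;\rho)\ge\frac{\rho}{4E}\,\|v\|\,\mu(\bar v\rho/2).
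\]
In the other direction, $D_x(\theta,\theta+v;\rho)$ is at most $E\rho$ times the maximum of $\|\Delta(x')v\|$ over $\|x'-x\|\le M\rho$. We combine the first estimate with \eqref{easy}, and the second with \eqref{Hlow} for $\|v\|=\rho$. For small $\rho$, this gives
\begin{equation}\label{explicit}
\begin{aligned}
\delta<c\rho^2\mu(\bar v\rho/2)\ &\Longrightarrow\ r(\delta)\le\rho,\\
\delta>E\rho^2\mu(M\rho)\ &\Longrightarrow\ r(\delta)\ge c\rho .
\end{aligned}
\end{equation}

\subsubsection{Results}
Table~\ref{tab} lists what \eqref{explicit} and Theorem~\ref{thm:main} give for three scalar regressors. None of them is analytic, unless $\beta$ is an even integer. The last row illustrates a general obstruction for this class. If a nonzero combination of the features vanishes on a ball, as it does for compactly supported splines, then the price stays bounded away from zero however accurate the sensors are.

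\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Scalar Regressors, with $\bar vT>\pi$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$\Delta(x)$ & $r(\delta)$ & $\Pi(\delta)$\\ \hline
$|\sin x|^\beta$, $\beta\ge1$ & $\asymp\delta^{1/(\beta+2)}$ & $\delta^{1/(\beta+2)+o(1)}$\\ \hline
$e^{-1/|\sin x|}$ & $\asymp1/\log(1/\delta)$ & $\asymp1/\log(1/\delta)$\\ \hline
$\max\{0,\sin x\}$ & $\asymp1$ & $\asymp1$\\ \hline
\end{tabular}
\end{table}

In the narrow-gap plant of \cite{black}, the uncertain term can exceed the input bound. However, $\Delta$ is diagonal with entries at least $0.833$. The proof of \eqref{Hlow} then needs no initial movement, so Theorem~\ref{thm:main} gives $\Pi(\delta)\ge c\,r(\delta)\ge c'\sqrt\delta$.

Conversely, one episode of length $\sqrt\delta$ with any input leaves $\operatorname{diam}\Theta_1\le C\sqrt\delta$. The tracking phase of Lemma~\ref{lem:ctrl} then loses at most $C\sqrt\delta$. Hence
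\[
\Pi(\delta)\asymp r(\delta)\asymp\sqrt\delta
\]
for this plant, and the lower bound in \eqref{both} is also attained. This is the worst case over tasks. A particular obstacle layout may cost less.

\subsection{The Role of Persistent Excitation}

\subsubsection{Dynamics}
Consider a vehicle with unit forward speed in an unknown crosswind:
\[
\dot x_1=1,\qquad \dot x_2=u+\phi(x_1)\theta,\qquad u,\theta\in[-1,1].
\]
Let $x_0=0$ and $T=2\pi$. Since $x_1=t$, the safe region of any task can be drawn as a fixed region of the plane.

\subsubsection{Results}
For $\phi(x_1)=\max\{0,-\sin x_1\}$, the regressor is PE along every trajectory. It vanishes until time $\pi$, so the plant is not promptly revealing at $x_0$. By Theorem~\ref{thm:iff}, some layout can be passed with positive clearance for each of two known wind values, while every controller that does not know the wind collides for one of them.

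For $\phi(x_1)=e^{-x_1^2}$, the regressor is PE along no trajectory. Here $D_{x_0}(\theta,\theta';\tau)=0$ with $\tau>0$ forces $\theta=\theta'$, so Theorem~\ref{thm:iff} gives $\Pi_{x_0}(\delta)\to0$. Thus PE is neither necessary nor sufficient for the price to vanish.

\section{Conclusion}

We considered bounded Lipschitz plants with a constant parameter that enters linearly. Over an invariant set of initial states on which the input has a uniformly nonzero effect, pairs of models determine the worst-case clearance lost on finite-horizon tasks up to a factor $\log(1/\delta)/\log\log(1/\delta)$, and this factor is sharp. At a single initial state where the input has an effect, the loss vanishes with the sensor error exactly when any two models that can be separated within the horizon can be separated arbitrarily soon.

The controller that attains these bounds solves optimal control problems that are nonconvex in general, and its constants grow exponentially with $LT$. We make no claim of computational efficiency. We also leave open whether pairs of models still govern the price when the parameter varies in time, a setting raised in \cite{black}. There the parameter can drift in response to the probing input, and Lemma~\ref{lem:count} no longer applies.

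\end{document}
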